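\documentclass[10pt, a4paper, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{Broadcast Control meets Channel Zeros: Frequency Separation and the Limits of Mincut Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One observer watches several unstable plants and reaches their controllers through a linear time-invariant (LTI) relay network with stable channels. Park and Sahai call the plants \emph{independently stabilizable} if they can all be stabilized with no disturbance passing from one plant to another. They give a necessary and a sufficient mincut condition, and the two do not match. We ask whether the property can be examined one unstable eigenvalue at a time, and how hard it is at a single eigenvalue. Throughout, the nodes are finite-order LTI filters with complex coefficients, decoupling is exact, and stability is internal.

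First, we prove a \emph{frequency separation} theorem for any topology and any number of plants. The plants are independently stabilizable if and only if, for one common vector of rates, a problem over formal Laurent series is solvable at each unstable eigenvalue. Hence the property is decidable for rational data. We obtain exact rank conditions when no mincut drops at an unstable eigenvalue, and when there are two plants and no relays.

Then, we show that the problem at a single eigenvalue is hard, although broadcast is easy in network coding. Independent stabilizability is NP-hard for two vector plants with one layer of scalar relays, and for many scalar plants with no relays. Some networks require an unstable relay, and others require a relay whose order is exponential in the number of ports.
\end{abstract}

\section{Introduction}
The starting point of this paper is the following three inequalities. A transmitter can send a private message of rate $\rho_i$ to each of $p$ receivers through a linear network exactly when
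\begin{align}
\sum_{i\in J}\rho_i\le \kappa_J \quad\text{for all } J\subseteq\{1,\cdots,p\}, \label{eqn:nc}
\end{align}
where $\kappa_J$ is the mincut to the receivers in $J$ \cite{LYC,KM}. Park and Sahai \cite[Section VI-C]{PS} replace the messages by unstable plants, the transmitter by an observer of all the plants, and the receivers by controllers. Every plant has to be stabilized, and no plant may feel the disturbance of another. Let $m_{i,\lambda}$ be the number of Jordan blocks of plant $i$ for the unstable eigenvalue $\lambda$, and let $r_i$ be the largest of these numbers for plant $i$. Let $\kappa_J(\lambda)$ be the mincut when the channels are evaluated at $z=\lambda$. Apart from stabilizability and detectability of the plants, their conditions are that for all $J$ and all unstable eigenvalues $\lambda$,
\begin{align}
\sum_{i\in J}m_{i,\lambda}&\le \kappa_J(\lambda) &&\text{(necessary)},\label{eqn:nec}\\
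\sum_{i\in J}r_i&\le \kappa_J(\lambda) &&\text{(sufficient)}.\label{eqn:suf}
\end{align}
They prove this for $p=2$ and leave a tight characterization open.

The likeness of \eqref{eqn:nec} and \eqref{eqn:suf} to \eqref{eqn:nc} suggests that the truth is another mincut condition lying between them. That expectation contains two separate beliefs. One is that the unstable eigenvalues can be examined one at a time. The other is that, at each eigenvalue, generic relay gains are as good as any, so that only ranks of cuts matter. Both are correct for the point-to-point and multicast problems of \cite{PS}, and for the fixed modes of decentralized control \cite{WD,AC}. We ask whether they are correct for broadcast. We prove that the first one is, once the eigenvalues agree on a vector of rates, and that the second one is not.

Let us recall what the two fields already know about decoupling. In control theory, decoupling with internal stability is solved for a given plant, given output blocks, and one centralized compensator \cite{HK,LW,Lin}. The obstruction there is a coincidence of unstable poles and zeros, and the same coincidence drives our examples. In the broadcast problem, however, the relays are unknown, and so are the subspaces to which the controllers listen. The system to be decoupled is itself a part of the design.

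In communication theory, hardness is associated with separate transmitters or with general demands. Scalar linear network coding can express arbitrary polynomial equations \cite{DFZ}, and linear interference alignment is NP-hard \cite{RSL}. A single transmitter with private messages escapes these difficulties, since it can cancel all interference by precoding. We will see that a channel zero at a plant pole takes this ability away at one frequency, and that one frequency is enough to bring the hardness back.

Our main result is the frequency separation theorem, Theorem~\ref{thm:sep}. Its proof combines the classical idea of weak approximation with the Wang--Davison theorem. It yields a decision procedure for every network with rational data (Corollary~\ref{cor:dec}). It also yields exact rank conditions when no mincut drops at an unstable eigenvalue (Theorem~\ref{thm:normal}), and for two plants without relays (Theorem~\ref{thm:two}). Allowing either relays or arbitrarily many plants in the latter case makes the problem NP-hard (Theorem~\ref{thm:hard}). Finally, memoryless relays suffice for point-to-point and multicast control \cite{PS}, whereas broadcast can require unstable relays or exponential memory (Theorem~\ref{thm:memory}).

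Section~\ref{sec:prelim} sets up the model and the known facts that we use. Section~\ref{sec:example} gives an example of what mincuts fail to see. Section~\ref{sec:sep} proves frequency separation, Section~\ref{sec:rank} derives the rank conditions, and Section~\ref{sec:limits} proves the lower bounds.

\section{Preliminaries on Control over LTI Networks}
\label{sec:prelim}
\subsection{The Broadcast Problem}
Let $\Omega=\{z\in\mathbb{C}:|z|\ge1\}\cup\{\infty\}$. A rational matrix is causal if it has no pole at $\infty$, and stable if it has no pole in $\Omega$. As in \cite{PS}, coefficients are complex. The plants are
\begin{align}
x_i[n+1]=A_ix_i[n]+B_iu_i[n]+w_i[n],\qquad y_i[n]=C_ix_i[n],\qquad 1\le i\le p. \nonumber
\end{align}
We assume throughout that every plant is stabilizable and detectable, since otherwise there is no solution. By deleting redundant inputs and outputs, we also assume that $B_i$ has full column rank and $C_i$ has full row rank. Let $\Lambda$ be the set of all eigenvalues of the $A_i$ in $\Omega$, which we take to be nonempty. Put
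\begin{align}
m_{i,\lambda}=\dim\ker(\lambda I-A_i),\qquad r_i=\max_{\lambda\in\Lambda}m_{i,\lambda},\qquad \Pi=\diag\big(C_i(zI-A_i)^{-1}B_i\big). \nonumber
\end{align}

The observer sends a vector $s$ into the network. The relays together receive $\eta$ and send $\xi$, and controller $i$ receives $c_i$. The channels are
\begin{align}
\eta=Fs+H\xi,\qquad c_i=D_is+E_i\xi, \nonumber
\end{align}
where $F,H,D_i,E_i$ are given stable rational matrices. The relays may form cycles. A \emph{design} consists of causal rational matrices for the observer, the relays, and the controllers:
\begin{align}
s=\sum_j Q_jy_j,\qquad \xi=K\eta,\qquad u_i=P_ic_i. \nonumber
\end{align}
Here $K$ is block diagonal, with one block for each relay. The nodes need not be stable by themselves. We write $Q=[Q_1\ \cdots\ Q_p]$ and
\begin{align}
G_i=D_i+E_iK(I-HK)^{-1}F,\qquad T_{ij}=P_iG_iQ_j,\qquad T=[T_{ij}]. \nonumber
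\end{align}
The matrix obtained by stacking the $G_i$ with $i\in J$ is $G_J$, and $G$ is the stack of all of them.

\begin{definition}[Independent Stabilizability \cite{PS}]
A design is \emph{independently stabilizing} if the closed loop is well posed and internally stable,\footnote{That is, all closed-loop poles are in the open unit disc when the nodes and the channels are realized minimally. Stability over a network is worded in \cite{PS} through bounded signals, but the necessity proofs there use fixed modes, and hence this internal notion. It excludes the cancellation of a channel zero by a hidden unstable pole.} and the transfer matrix from $w_j$ to $x_i$ is zero for all $i\neq j$. The plants are \emph{independently stabilizable} if such a design exists.
\end{definition}

The inverse of the transfer matrix from $w$ to $x$ has off-diagonal blocks $-B_iT_{ij}C_j$. Thus, the second requirement says that $T$ is block diagonal.

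A cut for $J$ splits the relays into two sets, one joined to the observer and the other joined to the controllers in $J$. Its matrix consists of all channels from the first side to the second. The least rank of a cut matrix over $\mathbb{C}(z)$ is $\kappa_J$, and the least rank at $z=\lambda$ is $\kappa_J(\lambda)$. We have $\kappa_J(\lambda)\le\kappa_J$, with equality for all but finitely many $\lambda$.

\begin{fact}[Algebraic Mincut-Maxflow Theorem {\cite[Theorem 2 and Corollary 1]{PS}}]
\label{fact:mincut}
For every $K$ with $\det(I-HK)\ne0$, we have $\rank G_J\le\kappa_J$. For $\lambda\in\Lambda$ and all constant $K$ outside a proper algebraic set, $I-H(\lambda)K$ is invertible and $\rank G_J(\lambda)=\kappa_J(\lambda)$.
\end{fact}

\begin{fact}[Rado \cite{Rado}]
\label{fact:rado}
Given a finite list of subspaces, one can choose linearly independent vectors, one from each, if and only if every $k$ members of the list span at least $k$ dimensions.
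\end{fact}

\subsection{Counting Poles at Specific Frequencies}
For $\nu\in\Omega$, let $\mathbb{F}_\nu$ be the field of formal Laurent series in $z-\nu$, or in $1/z$ if $\nu=\infty$. Let $\ord_\nu$ be the order of vanishing. A matrix over $\mathbb{F}_\nu$ is \emph{integral} if its entries have nonnegative order. An integral matrix has an integral right inverse exactly when its value at $\nu$ has full row rank.

Let $\delta_\nu(X)\ge0$ be the largest pole order at $\nu$ among the minors of $X$, including the empty minor $1$. For a feedback loop of $X$ and $Y$, put
\begin{align}
\mu_\nu(X,Y)=\delta_\nu(X)+\delta_\nu(Y)+\ord_\nu\det(I-XY). \nonumber
\end{align}
The following properties are standard \cite{Kailath,Vid}. The assertions about $\delta_\nu$ and $\mu_\nu$ in the first three follow by expanding determinants in minors.
\begin{itemize}
\item[(P1)] $\delta_\nu(XY)\le\delta_\nu(X)+\delta_\nu(Y)$. Also, $\delta_\nu$ is additive over the blocks of a block diagonal matrix, and is unchanged by adding an integral matrix.
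\item[(P2)] Every matrix has a left coprime factorization $U^{-1}N$, in which $[U\ N]$ is integral and has an integral right inverse. For any such factorization, $\delta_\nu(U^{-1}N)=\ord_\nu\det U$.
\item[(P3)] $\mu_\nu(X,Y)\ge0$. If it is zero, then $Y(I-XY)^{-1}$ is integral.
\item[(P4)] A loop of causal rational matrices is well posed if and only if $\mu_\infty=0$. In that case, $\mu_\nu$ is the multiplicity of a finite $\nu$ as a closed-loop pole.
\end{itemize}
Let $X$ collect the plants and the channels, and let $Y$ collect the nodes. Eliminating $\eta$ by a Schur complement, we find that $\mu_\nu(X,Y)$ is
\begin{align}
\mu_\nu=\delta_\nu(Q)+\delta_\nu(K)+\sum_i\delta_\nu(P_i)+\delta_\nu(\Pi)+\ord_\nu\det(I-HK)+\ord_\nu\det(I-\Pi T). \label{eqn:mu}
\end{align}
The plants have no hidden unstable modes. Therefore, a design is well posed and internally stable if and only if $\mu_\nu=0$ for all $\nu\in\Omega$. In the same notation, the fixed mode theorem reads as follows.

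\begin{fact}[Wang and Davison \cite{WD}, in the complex form of {\cite[Theorem 5]{PS}}]
\label{fact:wd}
Let $W$ be a strictly causal rational matrix, and fix a block structure for its feedback. Suppose that for each finite $\nu\in\Omega$ some constant block diagonal $X$ has $\mu_\nu(W,X)=0$. Then some causal rational block diagonal $X$ has $\mu_\nu(W,X)=0$ for all $\nu\in\Omega$.
\end{fact}

\section{Example: Interference through a Channel Zero}
\label{sec:example}
In all examples and constructions, we take $B_i=C_i=I$ and write
\begin{align}
t=1-2z^{-1}. \nonumber
\end{align}
This stable filter has a simple zero at $2$ and does not vanish at $3$.

Let $A_1=2$ and $A_2=3$. Consider two networks without relays, in which row $i$ is the channel to controller $i$:
\begin{align}
G=\begin{bmatrix}1&0\\ t^2&t\end{bmatrix},\qquad G'=\begin{bmatrix}1&0\\ t&t^2\end{bmatrix}. \label{eqn:example}
\end{align}
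They have the same mincuts at every frequency in $\Omega$. Both satisfy \eqref{eqn:nec}, and both violate \eqref{eqn:suf} at $\lambda=2$.

Plant 2 is unstable, so controller 2 cannot ignore its only received signal. The observer must therefore hide plant 1 from that signal at \emph{all} frequencies. In the first network, it does so by transmitting along $(1,-t)^T$, and controller 1 sees plant 1 with gain $1$. In the second, it must transmit along $(-t,1)^T$. Controller 1 then sees plant 1 with gain $-t$, which vanishes at the pole to be stabilized. Theorem~\ref{thm:two} will confirm that the first network works and the second does not. Hence no condition on the mincut ranks alone can be exact.

Controller 2 hears nothing at $z=2$, and its plant needs nothing at $z=2$. It nevertheless occupies a direction there, which is the limit of the direction of its channel as $z\to2$. When there are relays, this limit depends discontinuously on their gains, so that special gains can do better than generic ones. Table~\ref{tbl:summary} lists the consequences.

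\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Broadcast problem & Answer & Reference\\
\hline\hline
General & Separates over frequencies; decidable for rational data & Theorem~\ref{thm:sep}, Corollary~\ref{cor:dec}\\
\hline
No mincut drops on $\Lambda$ & Condition \eqref{eqn:suf} is exact & Theorem~\ref{thm:normal}\\
\hline
Two plants, no relays & Rank conditions with limiting row spaces & Theorem~\ref{thm:two}\\
\hline
Two vector plants, scalar relays & NP-hard & Theorem~\ref{thm:hard}(a)\\
\hline
Many scalar plants, no relays & NP-hard & Theorem~\ref{thm:hard}(b)\\
\hline
\end{tabular}
\caption{Independent stabilizability over LTI broadcast networks}
\label{tbl:summary}
\end{table}

\section{Frequency Separation}
\label{sec:sep}
\subsection{Local Designs and the Separation Theorem}
A local design is responsible for one frequency. It need not be rational or causal, and nothing is asked of it elsewhere. It must, however, reserve some dimensions for every plant, including the plants that are stable at that frequency.

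\begin{definition}[Local Design]
\label{def:local}
Let $\rho=(\rho_1,\cdots,\rho_p)$ be nonnegative integers. A \emph{local design at $\lambda$ with rates $\rho$} consists of matrices $Q$, $K$, $R_i$, $L_i$ over $\mathbb{F}_\lambda$, where $K$ has the block structure of the relays and $R_i$ has $\rho_i$ rows, such that:\\
(i) $\det(I-HK)\ne0$, and the stack $M$ of the matrices $M_i:=R_iG_i$ has full row rank over $\mathbb{F}_\lambda$.\\
(ii) $M_iQ_j=0$ for all $i\ne j$.\\
(iii) With $P_i=L_iR_i$, the number $\mu_\lambda$ in \eqref{eqn:mu} is zero.
\end{definition}

\begin{theorem}[Frequency Separation]
\label{thm:sep}
For any network and any number of plants as in Section~\ref{sec:prelim}, the following statements are equivalent.\\
(1) The plants are independently stabilizable.\\
(2) There is a vector $\rho$ such that every $\lambda\in\Lambda$ has a local design with rates $\rho$.
\end{theorem}

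The local designs at different eigenvalues share nothing except $\rho$. Joining them by interpolation alone would destroy the exact decoupling and would create new unstable poles. We first develop the tool that removes such poles.

\subsection{Interpolation with Stability}
Call a rational matrix \emph{tame} if it has no pole in $\Omega\setminus\Lambda$. Tame matrices are causal. A sequence of rational matrices $X$ \emph{approaches} a family $(X^\lambda)_{\lambda\in\Lambda}$ of matrices over the fields $\mathbb{F}_\lambda$ if $\ord_\lambda(X-X^\lambda)\to\infty$ entrywise for every $\lambda$. Sums, products, and inverses of nonsingular matrices respect this convergence. Along such a sequence, $\delta_\lambda$ is eventually constant, and so is the order of a scalar with a nonzero limit.

The Chinese remainder theorem for polynomials in $1/z$ gives two facts.
\begin{itemize}
\item[(A1)] Every family is approached by tame, strictly causal matrices. To see this, clear the poles by a power of $\prod_\lambda(1-\lambda/z)$, interpolate to high order by a polynomial in $1/z$ without constant term, and divide again.
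\item[(A2)] Every rational $X$ is approached by tame matrices $\psi X$ with scalar $\psi$. Here $\psi$ equals $1$ to high order on $\Lambda$, and vanishes to high order at the poles of $X$ in $\Omega\setminus\Lambda$.
\end{itemize}

\begin{lemma}
\label{lem:interp}
Let $H$ be any tame matrix, and fix a block structure for its feedback. Every block diagonal family $(K^\lambda)$ is approached by causal block diagonal matrices $K$ that satisfy $\mu_\nu(H,K)=0$ for all $\nu\in\Omega\setminus\Lambda$.
\end{lemma}
\begin{IEEEproof}
Fix an accuracy $n$. By (A1), choose a tame, strictly causal, block diagonal $K^0$ with $\ord_\lambda(K^0-K^\lambda)\ge n$ for all $\lambda$. The determinant of $I-HK^0$ is $1$ at $\infty$, so it is nonzero. Put
\begin{align}
\phi=z^{-1}\prod_{\lambda\in\Lambda}(1-\lambda/z)^{n'},\qquad W=\phi\,(I-HK^0)^{-1}H, \nonumber
\end{align}
with $n'\ge n$ so large that $W$ has no pole in $\Lambda$. Then $W$ is strictly causal. We look for $K$ in the form $K^0+\phi X$, where $X$ is causal and block diagonal. Such a $K$ is strictly causal, so $\mu_\infty(H,K)=0$.

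Let $\nu\in\Omega\setminus\Lambda$ be finite. Then $\phi(\nu)\ne0$, and (P1) gives $\delta_\nu(K)=\delta_\nu(X)$. The identity $(I-HK^0)+HK^0=I$ shows that $I-HK^0$ and $H$ are left coprime at $\nu$, so (P2) gives $\delta_\nu(W)=\ord_\nu\det(I-HK^0)$. Since $\det(I-HK)=\det(I-HK^0)\det(I-WX)$, we get
\begin{align}
\mu_\nu(H,K)=\mu_\nu(W,X). \label{eqn:shift}
\end{align}
The constant matrix $X=-K^0(\nu)/\phi(\nu)$ makes $K(\nu)=0$, and so makes both sides of \eqref{eqn:shift} zero. For $\nu\in\Lambda$, we have $\mu_\nu(W,0)=0$. Hence Fact~\ref{fact:wd} provides a block diagonal $X$ that stabilizes $W$.

Add a small multiple of the identity to the state matrix of each block of $X$, so that $X$ has no pole in $\Lambda$. The closed loop stays stable. Now $\ord_\lambda(K-K^\lambda)\ge n$, and \eqref{eqn:shift} gives the rest.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
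(1) Necessity Proof: Take an independently stabilizing design, and put $\rho_i=\rank T_{ii}$. Fix $\lambda\in\Lambda$. The integral vectors in the column space of $T_{ii}$ form a direct summand of the module of all integral vectors. Let the columns of $L_i$ be a basis of this summand, and let $L_i^+$ be an integral left inverse of $L_i$. Put $R_i=L_i^+P_i$, and keep $Q$ and $K$.

Then $MQ=\diag(L_i^+T_{ii})$, which has full row rank. This proves (i) and (ii). Replacing $P_i$ by $L_iR_i=L_iL_i^+P_i$ leaves $T$ unchanged, and by (P1) it does not increase $\delta_\lambda(P_i)$. Thus $\mu_\lambda\le0$, and (P3) gives (iii).

(2) Sufficiency Proof: Mark the given local designs by a superscript $\lambda$. We construct a sequence of designs approaching them, and suppress the index of the sequence.

(2-a) Relay design: By Lemma~\ref{lem:interp}, choose $K$ approaching $(K^\lambda)$ with $\mu_\nu(H,K)=0$ on $\Omega\setminus\Lambda$. By (P3), every $G_i$ is tame.

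(2-b) Receive filters: By (A1), choose tame $R_i$ and $L_i$ approaching $(R_i^\lambda)$ and $(L_i^\lambda)$. Then $M$ approaches $(M^\lambda)$. By (i), each $M^\lambda$ has a right inverse $Y^\lambda$. Choose rational $Y$ approaching $(Y^\lambda)$. Since $MY$ approaches $I$, it is eventually invertible. The matrix
\begin{align}
[M_1^+\ \cdots\ M_p^+]:=Y(MY)^{-1}, \nonumber
\end{align}
where $M_i^+$ has $\rho_i$ columns, is a right inverse of $M$ and approaches $(Y^\lambda)$.

(2-c) Observer design: Choose rational $\widetilde Q_j$ approaching $(Q_j^\lambda)$, and put
\begin{align}
Q_j=\psi_j\Big(\widetilde Q_j-\sum_{i\ne j}M_i^+M_i\widetilde Q_j\Big). \nonumber
\end{align}
For any scalar $\psi_j$, we have $M_iQ_j=0$ exactly for $i\neq j$. By (ii), the subtracted sum approaches zero. By (A2), we can choose $\psi_j$ so that $Q_j$ is tame and approaches $(Q_j^\lambda)$.

(2-d) Controller design: The matrix $T^0=\diag(L_iM_iQ_i)$ is tame, and so is $T^0\Pi$. Apply Lemma~\ref{lem:interp} to $T^0\Pi$ and the family of identity matrices. We obtain a causal $X=\diag(X_1,\cdots,X_p)$ approaching $I$, with $\mu_\nu(T^0\Pi,X)=0$ on $\Omega\setminus\Lambda$. Put $P_i=X_iL_iR_i$.

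All the nodes are now causal, and $T=XT^0$ is block diagonal. For $\nu\in\Omega\setminus\Lambda$, (P1) and \eqref{eqn:mu} give
\begin{align}
0\le\mu_\nu\le\mu_\nu(H,K)+\mu_\nu(T^0\Pi,X)=0. \nonumber
\end{align}
For $\lambda\in\Lambda$, every term of \eqref{eqn:mu} eventually equals the corresponding term of the local design, so that $\mu_\lambda=0$ by (iii). Any design far enough along the sequence is independently stabilizing.
\end{IEEEproof}

\begin{corollary}
\label{cor:dec}
There is an algorithm that decides independent stabilizability for all plants and networks whose coefficients are rational numbers.
\end{corollary}
\begin{IEEEproof}
We use the theorem of Ax and Kochen and of Ershov that the first-order theory of the valued field of complex formal Laurent series is decidable \cite{AK,Ershov}.

By (i), $\sum_i\rho_i$ is at most the dimension of $s$. So there are finitely many pairs $(\rho,\lambda)$ to examine, and each $\lambda$ is a computable algebraic number. Conditions (i) and (ii) are first-order statements about the field. Condition (iii) says that
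\begin{align}
\delta_\lambda(\Pi)+\ord_\lambda\big(\det(I-HK)\det(I-\Pi T)\big)\le\ord_\lambda\pi \nonumber
\end{align}
for each of the finitely many products $\pi$ of one minor from each of $Q,K,P_1,\cdots,P_p$. Here $\delta_\lambda(\Pi)$ is a known integer. Thus, the existence of a local design is a first-order formula whose only parameters are $\lambda$ and $z-\lambda$.

Replace these parameters by an existentially quantified root of the minimal polynomial of $\lambda$ and an existentially quantified element of least positive order. Any two such pairs are related by an automorphism of the valued field, obtained from an automorphism of $\mathbb{C}$ and a substitution of power series. The truth value is therefore unchanged, and we have a sentence to which the cited theorem applies.
\end{IEEEproof}

Remark: The order of the nodes is not bounded in advance, so a search through designs could never certify a negative answer. Theorem~\ref{thm:sep} is what removes the order from the question.

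\section{Exact Rank Conditions}
\label{sec:rank}
\subsection{Test Signals and Zero Forcing}
Two lemmas translate between stabilization and information flow at one frequency. The first extracts signals from a working design, even if its nodes have poles at $\lambda$.

\begin{lemma}[Test Signal Lemma]
\label{lem:test}
Take an independently stabilizing design and $\lambda\in\Lambda$. Let $P_i=U_i^{-1}N_i$ be a left coprime factorization at $\lambda$. Then there is a matrix $Z_i$ over $\mathbb{F}_\lambda$, with $m_{i,\lambda}$ columns, such that:\\
(a) $Z_i$ and the relay outputs $K(I-HK)^{-1}FZ_i$ are integral.\\
(b) $P_jG_jZ_i=0$ for all $j\ne i$.\\
(c) $(N_iG_iZ_i)(\lambda)$ has full column rank, and hence so does $(G_iZ_i)(\lambda)$.\\
Moreover, $\rank T_{ii}\ge r_i$.
\end{lemma}
\begin{IEEEproof}
Perturb controller $i$ to $U_iu_i=N_ic_i+e$, and solve the closed-loop equations over $\mathbb{F}_\lambda$ with integral $w_i$ and $e$, and with $w_j=0$ for $j\ne i$. Write $U_iX+N_iY=I$ with integral $X$ and $Y$. The perturbation amounts to adding $Ye$ at the input of the controller and $Xe$ at its output. By internal stability, $x_i$, $u_i$, $s$, and $\xi$ are integral.

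Since $T$ is block diagonal, $x_j=0$ for $j\ne i$. Thus $s=Q_iy_i$, and $P_jG_js=0$ for $j\neq i$. Evaluating the equations of plant $i$ and controller $i$ at $\lambda$ gives
\begin{align}
\begin{bmatrix}\lambda I-A_i&-B_i\\0&U_i(\lambda)\end{bmatrix}
\begin{bmatrix}x_i(\lambda)\\u_i(\lambda)\end{bmatrix}
-\begin{bmatrix}0\\(N_iG_is)(\lambda)\end{bmatrix}
=\begin{bmatrix}w_i(\lambda)\\e(\lambda)\end{bmatrix}. \nonumber
\end{align}
The square matrix on the left has a kernel of dimension at least $m_{i,\lambda}$, so its range has codimension at least $m_{i,\lambda}$. The right side is arbitrary. Hence the vectors $(N_iG_is)(\lambda)$ span at least $m_{i,\lambda}$ dimensions, and suitable signals $s$ form the columns of $Z_i$.

Finally, $N_iG_is=U_iT_{ii}y_i$, so (c) implies $\rank T_{ii}\ge m_{i,\lambda}$. This holds for every $\lambda\in\Lambda$.
\end{IEEEproof}

Multiplying $Z_i$ on the right by an integral matrix that is invertible at $\lambda$ preserves (a)--(c). We will use this to normalize $Z_i$. The second lemma goes in the opposite direction.

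\begin{lemma}[Zero Forcing Lemma]
\label{lem:zf}
Let $K$ and $R_i$ be integral at $\lambda$, let $I-HK$ be invertible at $\lambda$, and let $M$ have full row rank over $\mathbb{F}_\lambda$. Suppose that there are integral matrices $Z_i$ with
\begin{align}
M_iZ_j=0\quad(i\ne j),\qquad \rank\,(M_iZ_i)(\lambda)\ge m_{i,\lambda}. \nonumber
\end{align}
Then $K$ and the $R_i$ extend to a local design at $\lambda$. In particular, they do so if $M(\lambda)$ has full row rank and each $R_i$ has at least $m_{i,\lambda}$ rows.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and put $m=m_{i,\lambda}$. If $m=0$, take $L_i=0$ and $Q_i=0$. Otherwise, let the columns of $V$ and the rows of $W$ be bases of the right and left kernels of $\lambda I-A_i$. By stabilizability and detectability, there are constant matrices $f,g$ with $WB_if=I_m$ and $gC_iV=I_m$. Choose constant $a,b$ with $a\,(M_iZ_i)(\lambda)\,b=I_m$, and put $L_i=fa$ and $Q_i=Z_ibg$. Then $T_{ii}(\lambda)=fg$.

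The matrix $\lambda I-A_i-B_ifgC_i$ is invertible. Indeed, if it kills $x$, multiplication by $W$ gives $gC_ix=0$. Then $x$ is in the range of $V$, and $gC_iV=I_m$ forces $x=0$. All the nodes are integral, so \eqref{eqn:mu} reduces to
\begin{align}
\mu_\lambda=\sum_i\ord_\lambda\det(zI-A_i-B_iT_{ii}C_i)=0. \nonumber
\end{align}
For the last assertion, take the $Z_i$ to be the column blocks of an integral right inverse of $M$.
\end{IEEEproof}

\subsection{Networks whose Mincuts do not Drop}
\begin{theorem}
\label{thm:normal}
Independent stabilizability implies
\begin{align}
\sum_{i\in J}r_i\le\kappa_J\quad\text{for all } J. \label{eqn:normal}
\end{align}
If $\kappa_J(\lambda)=\kappa_J$ for all $J$ and all $\lambda\in\Lambda$, then \eqref{eqn:normal} is also sufficient.
\end{theorem}
\begin{IEEEproof}
(1) Necessity Proof: The matrix $\diag(T_{ii})_{i\in J}$ factors through $G_J$. Apply Lemma~\ref{lem:test} and Fact~\ref{fact:mincut}.

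(2) Sufficiency Proof: Under the hypothesis, \eqref{eqn:normal} is the sufficient condition \eqref{eqn:suf} of \cite{PS}. We include the argument for general $p$. Fix $\lambda$, and choose a constant $K$ as in Fact~\ref{fact:mincut} for all $J$ at once. Apply Fact~\ref{fact:rado} to the list with $r_i$ copies of the row space of $G_i(\lambda)$ for each $i$. It gives constant $R_i$ with $r_i$ rows such that $M(\lambda)$ has full row rank. Lemma~\ref{lem:zf} and Theorem~\ref{thm:sep} finish the proof.
\end{IEEEproof}

Remark 1: For a given network, \eqref{eqn:suf} is therefore exact unless an unstable eigenvalue lies in a certain finite set.

Remark 2: The example left undecided in \cite[Section VI-C]{PS} has two unstable scalar plants and a scalar signal $s$. There $r_1+r_2=2>\kappa_{\{1,2\}}$, so the plants are not independently stabilizable.

\subsection{Two Plants without Relays}
Fix $\lambda\in\Lambda$. Let $\mathcal{V}_i$ be the row space of $G_i(\lambda)$. The \emph{limiting row space} $\overline{\mathcal{V}}_i$ of $G_i$ is the set of values at $\lambda$ of the integral vectors in the row space of $G_i$ over $\mathbb{F}_\lambda$. The Smith form at $\lambda$ provides an integral matrix $\overline G_i$ that has the same row space as $G_i$ over $\mathbb{F}_\lambda$ and has full row rank at $\lambda$. The rows of $\overline G_i(\lambda)$ are a basis of $\overline{\mathcal{V}}_i$. In particular,
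\begin{align}
\mathcal{V}_i\subseteq\overline{\mathcal{V}}_i,\qquad\dim\overline{\mathcal{V}}_i=\rank G_i. \nonumber
\end{align}

\begin{theorem}
\label{thm:two}
Two plants are independently stabilizable over a network without relays if and only if (i) holds, and (ii) and (iii) hold at every $\lambda\in\Lambda$:
\begin{align}
(i)\ \ &\rank G_1\ge r_1,\qquad \rank G_2\ge r_2,\qquad \rank G\ge r_1+r_2\qquad\text{over }\mathbb{C}(z);\nonumber\\
(ii)\ \ &\dim\mathcal{V}_1\ge m_{1,\lambda},\qquad\dim\mathcal{V}_2\ge m_{2,\lambda},\qquad\dim(\mathcal{V}_1+\mathcal{V}_2)\ge m_{1,\lambda}+m_{2,\lambda};\nonumber\\
(iii)\ \ &\dim(\mathcal{V}_1+\overline{\mathcal{V}}_2)\ge m_{1,\lambda}+r_2,\qquad\dim(\overline{\mathcal{V}}_1+\mathcal{V}_2)\ge r_1+m_{2,\lambda}.\nonumber
\end{align}
\end{theorem}
\begin{IEEEproof}
Fix $\lambda$ and write $m_i=m_{i,\lambda}$.

(1) Necessity Proof: Condition (i) is \eqref{eqn:normal}. Take $N_i$ and $Z_i$ from Lemma~\ref{lem:test}. At $\lambda$, the matrix with blocks $N_iG_iZ_j$ is block diagonal, with blocks of ranks $m_1$ and $m_2$. This gives (ii).

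Consider the map $v\mapsto vZ_1(\lambda)$ on $\mathcal{V}_1+\overline{\mathcal{V}}_2$. Its image has dimension $m_1$. Since $N_2G_2Z_1=0$, its kernel contains the limiting row space of $N_2G_2$. That space lies in $\overline{\mathcal{V}}_2$ and has dimension $\rank(N_2G_2)\ge\rank T_{22}\ge r_2$. This gives the first inequality of (iii), and the second is symmetric.

(2) Sufficiency Proof: Let $\alpha_i$ and $\beta_i$ be matrices of unknowns with $m_i$ and $r_i-m_i$ rows. Consider
\begin{align}
S_1=\begin{bmatrix}\alpha_1G_1\\ \alpha_2G_2\\ \beta_2\overline G_2\end{bmatrix},\qquad
S_2=\begin{bmatrix}\alpha_2G_2\\ \alpha_1G_1\\ \beta_1\overline G_1\end{bmatrix},\qquad
S_3=\begin{bmatrix}S_1\\ \beta_1\overline G_1\end{bmatrix}. \nonumber
\end{align}
Apply Fact~\ref{fact:rado} to $m_1$ copies of $\mathcal{V}_1$, $m_2$ copies of $\mathcal{V}_2$, and $r_2-m_2$ copies of $\overline{\mathcal{V}}_2$. Sublists that use no copy of the third kind are covered by (ii). Those that use the third kind but not the first are covered by (i), and those that use both are covered by (iii). Hence $S_1(\lambda)$ has full row rank for some values of the unknowns. The same holds for $S_2(\lambda)$. By (i) and Fact~\ref{fact:rado} over $\mathbb{F}_\lambda$, the matrix $S_3$ has full row rank for some values in $\mathbb{F}_\lambda$.

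Thus each of $S_1(\lambda)$, $S_2(\lambda)$, and $S_3$ has a maximal minor that is a nonzero polynomial in the unknowns. Since $\mathbb{C}$ is infinite, there are complex values at which none of the three vanishes. Fix such values.

For large $n$, there is an integral $R_i$ for which $M_i=R_iG_i$ is the stack of $\alpha_iG_i$ and $(z-\lambda)^n\beta_i\overline G_i$. Then $M$ has full row rank, because $S_3$ does. Let $Z_i$ be the first $m_i$ columns of an integral right inverse of $S_i$. We have $\alpha_iG_iZ_i=I_{m_i}$, and $M_jZ_i=0$ for $j\neq i$. Lemma~\ref{lem:zf} gives a local design with rates $(r_1,r_2)$, and Theorem~\ref{thm:sep} applies.
\end{IEEEproof}

Remark 1: Condition (ii) is the necessary condition \eqref{eqn:nec}. In condition (iii), the plant being served counts with its rate at $\lambda$, while the plant being protected counts with its peak rate and its limiting row space.

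Remark 2: In \eqref{eqn:example} at $\lambda=2$, the space $\mathcal{V}_1$ is spanned by $(1,0)$. The space $\overline{\mathcal{V}}_2$ is spanned by $(0,1)$ for $G$ and by $(1,0)$ for $G'$. All the conditions hold for $G$, and (iii) fails for $G'$.

\section{The Limits of Mincut Conditions}
\label{sec:limits}
\subsection{Computational Hardness}
In the constructions below, the observer has a private channel with gain $t$ to each signal that must be protected. It can use these channels to cancel any interference that vanishes at $z=2$. The interference at $z=2$ itself has to be removed by alignment.

\begin{theorem}
\label{thm:hard}
Deciding independent stabilizability is NP-hard in each of the following classes.\\
(a) Two plants, one of dimension two and one of arbitrary dimension, with a single layer of scalar relays.\\
(b) Arbitrarily many scalar plants, with no relays and at most two received signals per controller.\\
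In both, we may require that the only eigenvalues are $2$ and $3$, and that every channel gain is $0$, $\pm1$, or $t$.
\end{theorem}
\begin{IEEEproof}
We reduce from positive one-in-three satisfiability \cite{Schaefer}. It asks for $\theta_1,\cdots,\theta_n\in\{0,1\}$ satisfying given equations $\theta_j+\theta_k+\theta_l=1$, each with distinct indices.

(1) Encoding by parallel vectors: This step is in the manner of von Staudt's constructions, whose network coding counterpart is \cite{DFZ}. Let $e_1=(1,0)$ and $e_2=(0,1)$, and let $a_k,b_k\in\mathbb{C}^{1\times2}$ be unknown. For each $k$, require each of the pairs
\begin{align}
(a_k,\,e_1),\qquad(b_k,\,e_2),\qquad(a_k+b_k,\,e_1+e_2),\qquad(a_k+b_k,\,e_1+b_k) \nonumber
\end{align}
to be linearly dependent. The first three say that $a_k=(\theta_k,0)$ and $b_k=(0,\theta_k)$ for some $\theta_k$, and the fourth says that $\theta_k^2=\theta_k$. For each equation, require the same of the pair $(a_j+a_k+a_l-e_1,\,e_2)$.

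Stack $e_1,e_2,a_1,b_1,\cdots,a_n,b_n$ into a matrix $S$. Pair number $h$ then has the form $(f_hS,g_hS)$ for $1\le h\le d$, where the rows $f_h,g_h$ have entries $0,\pm1$. The instance is satisfiable if and only if some complex $S$ with top block $I_2$ satisfies
\begin{align}
\det\begin{bmatrix}f_hS\\g_hS\end{bmatrix}=0\qquad(1\le h\le d). \label{eqn:parallel}
\end{align}
Every such $S$ has $g_hS\ne0$ for all $h$. In both networks, the observer sends $s=(\sigma,\tau)$, where $\sigma$ has $2n+2$ entries.

(2) Proof of (a): Let $A_1=2I_2$ and $A_2=3I_d$. Controller 1 receives $(\sigma_1,\sigma_2)$. Relay $h$ receives $g_h\sigma$ and sends $\xi_h=K_hg_h\sigma$. Controller 2 receives the $d$ signals
\begin{align}
\xi_h-f_h\sigma+t\tau_h. \nonumber
\end{align}
Suppose that the plants are independently stabilizable. Lemma~\ref{lem:test} gives $\rank T_{22}=d$, so $P_2$ is invertible. Take $Z_1$ from that lemma at $\lambda=2$, with $\sigma$-part $\widehat S$ and $\tau$-rows $Y_h$. By property (c), we can normalize the top block of $\widehat S$ to $I_2$. By property (b), $f_h\widehat S-tY_h=K_hg_h\widehat S$. Thus the integral rows $f_h\widehat S-tY_h$ and $g_h\widehat S$ have zero determinant, whether or not $K_h$ has a pole at $2$. So $S=\widehat S(2)$ satisfies \eqref{eqn:parallel}.

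Conversely, let $S$ satisfy \eqref{eqn:parallel}. Choose constants $K_h$ with $f_hS=K_hg_hS$, and take $R_i=I$. The columns for $\sigma_1,\sigma_2,\tau$ show that $M=G$ has full row rank at $z=3$, and hence also over $\mathbb{C}(z)$. Lemma~\ref{lem:zf} applies at $3$. It applies at $2$ with $Z_1=\left[\begin{smallmatrix}S\\0\end{smallmatrix}\right]$ and $Z_2=0$. Both local designs have rates $(2,d)$, and Theorem~\ref{thm:sep} applies.

(3) Proof of (b): Let $A_1=A_2=2$, and let $A_{h+2}=3$ for $1\le h\le d$. Controllers 1 and 2 receive $\sigma_1$ and $\sigma_2$, respectively. Controller $h+2$ receives the two signals
\begin{align}
f_h\sigma+t\tau_{2h-1},\qquad g_h\sigma+t\tau_{2h}. \nonumber
\end{align}
Suppose that the plants are independently stabilizable. By Lemma~\ref{lem:test}, every $P_j$ is nonzero. Take the columns $Z_1,Z_2$ from that lemma at $\lambda=2$. By properties (b) and (c), the top block of $Z=[Z_1\ Z_2]$ is diagonal and invertible at $2$, and we normalize it to $I_2$. The nonzero row $P_{h+2}$ kills the $2\times2$ matrix $G_{h+2}Z$, so this matrix is singular. Evaluation at $2$ gives \eqref{eqn:parallel}.

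Conversely, let $S$ satisfy \eqref{eqn:parallel}. Take $R_1=R_2=1$, and let $R_{h+2}$ be a nonzero constant row that kills the matrix in \eqref{eqn:parallel}. Each $M_{h+2}$ has a nonzero multiple of $t$ in a column that no other row uses. Hence $M(3)$ has full row rank, and Lemma~\ref{lem:zf} applies at $3$. It applies at $2$ with $[Z_1\ Z_2]=\left[\begin{smallmatrix}S\\0\end{smallmatrix}\right]$ and the other $Z_j$ zero. All rates are one, and Theorem~\ref{thm:sep} applies.
\end{IEEEproof}

Remark: When a mincut condition fails, a violated cut is a short certificate of the failure. If either class in Theorem~\ref{thm:hard} had an exact criterion whose failures have certificates checkable in polynomial time, then NP would equal coNP. This applies also to criteria that examine the derivatives or the Smith forms of the cut matrices.

\subsection{Unstable Relays and Relay Memory}
Definition~\ref{def:local} allows poles at $\lambda$, and it allows arbitrarily many terms of each series. The next theorem shows that the poles cannot be excluded, and that the relays can be forced to have very high order.

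\begin{theorem}
\label{thm:memory}
(a) There are two scalar plants and a network with one scalar relay such that the plants are independently stabilizable, but only with an unstable relay.\\
(b) For every $n\ge1$, there are two plants of dimensions $2n$ and $n+1$, and an acyclic network with $3n$ relays, $O(n)$ ports, and channel gains in $\{0,\pm1,t\}$, with the following property. The plants are independently stabilizable, and every independently stabilizing design has a relay of order at least $2^{n-1}$.
\end{theorem}
\begin{IEEEproof}
(a) Let $A_1=2$ and $A_2=3$. The observer sends two scalars $(\sigma,\tau)$, the relay sends $\xi=K\sigma$, and
\begin{align}
c_1=\xi,\qquad c_2=t\xi-\sigma+t\tau. \nonumber
\end{align}
With $K=1/t$ and $Q=I$, we get $G=\diag(1/t,t)$. The controllers then face the separate systems $z/(z-2)^2$ and $(z-2)/(z(z-3))$ without any cancellation, and can stabilize them.

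In any independently stabilizing design, $P_2\ne0$. Lemma~\ref{lem:test} at $\lambda=2$ gives integral $\sigma,\tau,\xi$ with $c_2=0$ and $\xi(2)\ne0$. Then $\sigma(2)=0$, so $K=\xi/\sigma$ has a pole at $2$.

(b) Let $A_1=2I_{2n}$ and $A_2=3I_{n+1}$. The observer sends $\sigma_k,\sigma_k'$ for $1\le k\le n$, and $\tau_k$ for $0\le k\le n$. Controller 1 receives all the $\sigma_k$ and $\sigma_k'$. For each $k\geq1$ there are three relays, the third of which has two inputs. With $\ell_k$, $\ell_k'$, and $[h_k\ h_k']$ as their transfer functions, they send
\begin{align}
\xi_k=\ell_k(\sigma_k+t\tau_k),\qquad\xi_k'=\ell_k'(\sigma_k'+t\xi_k),\qquad\xi_k''=h_k\sigma_k+h_k'\sigma_k'. \nonumber
\end{align}
Put $\zeta_{n+1}=0$, and for $1\le k\le n$ put
\begin{align}
\zeta_k=\xi_k+\xi_k'=(1+t\ell_k')\,\ell_k\,(\sigma_k+t\tau_k)+\ell_k'\sigma_k'. \label{eqn:zeta}
\end{align}
Controller 2 receives $c^{(0)}=t\tau_0-\zeta_1$ and $c^{(k)}=\xi_k'-\xi_k''-\zeta_{k+1}$ for $1\le k\le n$. With $\gamma_0=t$ and $\gamma_k=t^2\ell_k\ell_k'$, these signals are
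\begin{align}
c^{(k)}=\gamma_k\tau_k-\zeta_{k+1}+(t\ell_k\ell_k'-h_k)\sigma_k+(\ell_k'-h_k')\sigma_k', \label{eqn:chain}
\end{align}
where the last two terms are absent for $k=0$. The matrix $G$ is square and block triangular. Its block from $\tau$ to controller 2 is bidiagonal, so $\det G=\gamma_0\gamma_1\cdots\gamma_n$.

(b-1) Lower bound: Take an independently stabilizing design. By Lemma~\ref{lem:test}, $T$ has rank $3n+1$. Hence $P_2$ and $G$ are invertible, and in particular $\ell_n\ne0$.

Feed the matrix $Z_1$ of that lemma at $\lambda=2$ into the network, so that each scalar signal becomes an integral row of length $2n$. Normalize $Z_1$ so that the $\sigma_k$ and $\sigma_k'$ are the standard unit rows. All the $c^{(k)}$ are zero. The $\sigma_k$-coordinate of $\sigma_k+t\tau_k$ has order zero, and $\xi_k$ is integral, so $\ell_k$ is integral. In the same way, the $\sigma_k'$-coordinate of $\xi_k'$ shows that $\ell_k'$ is integral.

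By \eqref{eqn:chain} for $c^{(k-1)}$, the $\sigma_k$- and $\sigma_k'$-coordinates of $\zeta_k$ have order at least $\ord_2\gamma_{k-1}$. By \eqref{eqn:zeta}, the first of these is $\ell_k$ times a series of order zero. The second is $\ell_k'$ plus an integral multiple of $\ell_k$. Therefore,
\begin{align}
\ord_2\ell_k\ge\ord_2\gamma_{k-1},\qquad\ord_2\ell_k'\ge\ord_2\gamma_{k-1},\qquad\ord_2\gamma_k\ge2\ord_2\gamma_{k-1}. \nonumber
\end{align}
Since $\ord_2\gamma_0=1$, the nonzero rational function $\ell_n$ has a zero of order at least $2^{n-1}$. Its McMillan degree is at least that large.

(b-2) Existence: Define recursively $\ell_k=\ell_k'=\gamma_{k-1}$, $h_k=t\ell_k\ell_k'$, and $h_k'=\ell_k'$. These are all powers of $t$. Take $R_i=I$. The network is acyclic, so $\det(I-HK)=1$. The matrix $G(3)$ is invertible, so Lemma~\ref{lem:zf} applies at $3$.

At $2$, let the $\sigma_k$ and $\sigma_k'$ be the unit rows. Put $\tau_n=0$, and put $\tau_{k-1}=\zeta_k/\gamma_{k-1}$ for $k=n,\cdots,1$. By \eqref{eqn:zeta}, these rows are integral, and by \eqref{eqn:chain}, all the $c^{(k)}$ vanish. They form a matrix $Z_1$ with $G_1Z_1=I$ and $G_2Z_1=0$. Lemma~\ref{lem:zf} applies with $Z_2=0$, and Theorem~\ref{thm:sep} completes the proof.
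\end{IEEEproof}

\section{Conclusion}
Broadcast control over LTI networks keeps one half of the analogy with network coding. The unstable eigenvalues can be treated separately, and they interact only through the number of dimensions reserved for each plant. This gives a decision procedure for rational data. It also closes the gap between the conditions of Park and Sahai in explicit form when no mincut drops at an unstable eigenvalue, and for two plants without relays.

The other half of the analogy fails. A plant occupies dimensions even at frequencies where it is stable and its channel is silent. Arranging these dimensions is an alignment problem, which is NP-hard and can call for unstable relays or exponential memory.

Several questions remain. We have not located the complexity of the general problem between NP-hardness and decidability. Our hardness results do not cover a fixed number of plants of fixed dimension, or three plants without relays. We have also not treated real coefficients, approximate decoupling, or time-varying nodes.

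\end{document}
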